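# Simpler Analysis of Single-Loop Methods for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop bilevel methods make one inner update per outer step. Zhou et al. (2026) proved a rate of $O(\kappa^5/K)$ for single-loop approximate implicit differentiation (AID) and a bound of $O(\kappa^3/K+\kappa^2)$ for single-loop iterative differentiation (ITD), where $\kappa$ is the inner condition number. We give short, self-contained proofs of both theorems. For AID, we show that *twice the tracking error minus the hypergradient norm* satisfies a one-term linear recursion. The method is therefore gradient descent with relative error $1/2$, up to a geometrically decaying term, and the textbook descent argument applies. The proof needs no Lyapunov function, squared error recursion or convolution over past gradients. It also permits a larger stepsize, which gives $O(\kappa^4/K)$. For ITD, we show that the assumptions alone imply the bound at every point.

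## 1 Introduction

Hyperparameter optimization and meta-learning are commonly modeled by the bilevel problem

$$
\min_{x\in\mathbb R^m}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^n}g(x,y),\tag{1}
$$

where $f$ and $g$ are continuously differentiable and $g(x,\cdot)$ is strongly convex. Evaluating the hypergradient $\nabla\Phi(x)$ requires solving the inner problem and a linear system. Single-loop AID takes one warm-started step on each. Single-loop ITD differentiates through one inner step.

Ji et al. (2022) obtained the rate $O(\kappa^6/K)$ for single-loop AID and an asymptotic error of $O(\kappa^3)$ for single-loop ITD. Zhou et al. (2026, Theorems 5.9 and 5.17) improved these to $O(\kappa^5/K)$ and $O(\kappa^2)$. Their proofs derive recursions for the errors, square and unroll them, and absorb the resulting double sums into a descent inequality. We show that most of this work can be avoided.

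Our contributions are the following.

- **For AID**, we bound the hypergradient error by half of the *current* hypergradient norm plus a decaying term (Lemma 5.2). The theorem of Zhou et al. follows with their assumptions, initialization and stepsizes. It also holds for stepsizes larger by a factor of order $\kappa$, with a correspondingly better rate (Theorem 5.4).
- **For ITD**, we derive their theorem from a one-line bound on $\nabla\Phi$ (Theorem 5.6).

We use only basic calculus, including the implicit function theorem and the descent inequality for smooth functions. The Lipschitz continuity of $y^*$ and $\nabla\Phi$ is proved along the way.

## 2 Related Work

**Table 1.** Bounds on $\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|^2$ under the assumptions of Section 4.

| Algorithm | Outer stepsize | Bound |
|---|---|---|
| AID (Zhou et al., 2026) | $\Theta(\kappa^{-5})$ | $O(\kappa^5/K)$ |
| AID (Theorem 5.4(i)) | the same | $O(\kappa^5/K)$ |
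| AID (Theorem 5.4(ii)) | $\Theta(\kappa^{-4})$ | $O(\kappa^4/K)$ |
| ITD (Zhou et al., 2026) | $\Theta(\kappa^{-3})$ | $O(\kappa^3/K+\kappa^2)$ |
| ITD (Theorem 5.6) | arbitrary | $O(\kappa^2)$ |

**Hypergradient-based bilevel optimization.** The smoothness of $\Phi$ is due to Ghadimi and Wang (2018). Arbel and Mairal (2022) study warm starts from the viewpoint of singularly perturbed systems. Ji et al. (2022) compare AID and ITD with and without inner loops.

**Single-loop bilevel optimization.** The closest work is Zhou et al. (2026). We keep their idea of adding the two unsquared errors with suitable weights. Dagréou et al. (2022) use coupled recursions for squared errors and a Lyapunov function in a stochastic setting. Li et al. (2024) use the small-gain theorem when the outer problem is strongly convex.

Suonperä and Valkonen (2024) and Dizon and Valkonen (2024) develop a general theory of *tracking inequalities* for the distances to the exact inner and adjoint solutions. Our estimates (9)–(11) are of this kind. Dizon and Valkonen pass from such inequalities to bounds on accumulated squared errors through a series of lemmas on scalar recurrences. With the present constants, their estimate (3.10) is of order $\kappa^4$. The stepsize order $\kappa^{-4}$ is thus implicit in their work, and we claim no priority for it. Our contribution is the pointwise comparison in Lemma 5.2, which replaces the analysis of accumulated errors. We have not seen it used for this problem.

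**Inexact gradients and invariant cones.** Gradient descent with relative error is classical (Polyak, 1987). The inequality behind Lemma 5.2 is a cone condition, a standard way to separate fast and slow variables in dynamical systems (see, e.g., Mallet-Paret and Sell, 1988).

## 3 Algorithms

As in the two theorems of Zhou et al., the inner and linear-system stepsizes are $\alpha=\eta=1/L$, where $L$ is the smoothness constant of Section 4. The outer stepsize is $\beta>0$.

### 3.1 AID-based Bilevel Optimization Algorithm

Write $w=(y,v)\in\mathbb R^n\times\mathbb R^n$. Define the inner update $T_x(w)=(y^+,v^+)$ and the hypergradient estimator $h$ by

$$
\begin{aligned}
y^+&=y-\tfrac1L\nabla_yg(x,y),\\
v^+&=v-\tfrac1L\big(\nabla_y^2g(x,y^+)v-\nabla_yf(x,y^+)\big),\\
h(x,w)&=\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)v.
\end{aligned}
$$

**Algorithm 1.** Given $x_0$ and $w_{-1}=(y_0,v_0)$, for $k=0,1,\dots$ set

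$$
w_k=(\hat y_k,\hat v_k)=T_{x_k}(w_{k-1}),\qquad h_k=h(x_k,w_k),\qquad x_{k+1}=x_k-\beta h_k .
$$

### 3.2 ITD-based Bilevel Optimization Algorithm

**Algorithm 2.** Given $x_0$ and $\hat y_{-1}=y_0$, for $k=0,1,\dots$ set

$$
\begin{aligned}
\hat y_k&=\hat y_{k-1}-\alpha\nabla_yg(x_k,\hat y_{k-1}),\\
x_{k+1}&=x_k-\beta\big(\nabla_xf(x_k,\hat y_k)-\alpha\nabla^2_{xy}g(x_k,\hat y_{k-1})\nabla_yf(x_k,\hat y_k)\big).
\end{aligned}
$$

## 4 Definitions and Assumptions

**Definition 4.1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$. We write $\mathrm{Gc}(\epsilon)$ for the number of gradient evaluations needed to reach such a point, and $\mathrm{MV}(\epsilon)$ for the number of Hessian- and Jacobian-vector products.

The following assumptions are those of Zhou et al. and are in force throughout. Lipschitz conditions refer to the joint variable $z=(x,y)$.

**Assumption 4.2.** For each $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

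**Assumption 4.3.** $f$ is $M$-Lipschitz.

**Assumption 4.4.** $\nabla f$ and $\nabla g$ are $L$-Lipschitz.

**Assumption 4.5.** $\nabla^2_{xy}g$ and $\nabla^2_yg$ are $\rho$-Lipschitz.

Put $\kappa=L/\mu\ge1$. The assumptions give

$$
\mu I\preceq\nabla_y^2g\preceq LI,\qquad\|\nabla^2_{xy}g\|\le L,\qquad\|\nabla f\|\le M.\tag{2}
$$

Let $v^*(x)=[\nabla_y^2g(x,y^*(x))]^{-1}\nabla_yf(x,y^*(x))$ and $w^*(x)=(y^*(x),v^*(x))$. Then

$$
\|v^*(x)\|\le M/\mu,\qquad T_x(w^*(x))=w^*(x),\qquad\nabla\Phi(x)=h(x,w^*(x)).\tag{3}
$$

The first two statements are immediate from (2) and the definitions. The third is the usual hypergradient formula. It follows from the chain rule and the implicit function theorem applied to $\nabla_yg(x,y^*(x))=0$.

**Condition-number convention.** As in Zhou et al., orders in $\kappa$ are taken with $L,M,\rho$ fixed and positive, and with the initial distances and the initial objective gap bounded.

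## 5 Main Results

### 5.1 Challenges in the Analysis and Our Approach

The difficulty in AID is feedback. The tracking error perturbs the outer step, and the outer step moves the point being tracked. Unrolling the error recursion therefore brings in all past hypergradients.

We avoid this by comparing two rates. One inner update removes a fraction of order $1/\kappa$ of the tracking error $e_k$. For small $\beta$, one outer step changes the hypergradient norm $G_k$ by a smaller fraction of $G_k+e_k$. So the hypergradient cannot shrink fast enough to leave the error behind.

To use this, we pair the usual upper bound on $e_{k+1}$ with a *lower* bound on $G_{k+1}$. Subtracting gives

$$
2e_{k+1}-G_{k+1}\le\Big(1-\frac1{3\kappa}\Big)(2e_k-G_k).
$$

This recursion has no forcing term, so nothing accumulates.

### 5.2 Convergence Analysis of AID

**Proof sketch.** The inner update is a contraction in a weighted norm (Lemma 5.1). The subtraction above then gives a relative error bound (Lemma 5.2). Summing the descent inequality finishes the proof (Theorem 5.4). Full proofs are in Appendix A.

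Define

$$
\ell=L+\frac{\rho M}{\mu},\qquad\Lambda=4\kappa^2\ell,\qquad\|(y,v)\|_\diamond=2\kappa\ell\|y\|+L\|v\|.
$$

**Lemma 5.1 (Contraction).** For all $x,x'$ and $w$:

- (a) $\|h(x,w)-\nabla\Phi(x)\|\le\|w-w^*(x)\|_\diamond$.
- (b) $\|T_x(w)-w^*(x)\|_\diamond\le\big(1-\frac1{2\kappa}\big)\|w-w^*(x)\|_\diamond$.
- (c) Both $\|w^*(x)-w^*(x')\|_\diamond$ and $\|\nabla\Phi(x)-\nabla\Phi(x')\|$ are at most $\Lambda\|x-x'\|$.

For Algorithm 1, write

$$
e_k=\|w_k-w^*(x_k)\|_\diamond,\qquad G_k=\|\nabla\Phi(x_k)\|,\qquad E=\|(y_0,v_0)-w^*(x_0)\|_\diamond,\qquad r=1-\frac1{3\kappa}.
$$

**Lemma 5.2 (Relative error).** Suppose that

$$
0<\beta\le\frac1{9\kappa\Lambda}=\frac1{36\kappa^3\ell}.\tag{4}
$$

Then for all $k\ge0$ we have $2e_{k+1}-G_{k+1}\le r(2e_k-G_k)$, and

$$
\|h_k-\nabla\Phi(x_k)\|\le\tfrac12G_k+r^kE.\tag{5}
$$

**Remark 5.3.** In particular, the region $2e_k\le G_k$ is invariant. If the iterates enter it, Algorithm 1 is from then on gradient descent on $\Phi$ with relative error at most $1/2$.

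To state the theorem, we recall the parameters of Zhou et al. Their *initialization* takes $v_0=0$. It obtains $y_0$ by $N_0$ gradient steps of size $1/L$ on $g(x_0,\cdot)$, starting at distance $D_y$ from $y^*(x_0)$. The number $N_0$ is chosen so that $(1-1/\kappa)^{N_0}D_y\le c_y\mu$, where $c_y>0$ is an absolute constant. Their *stepsize* is

$$
\beta_{\rm Z}=c_{\rm aid}\min\Big\{\frac1{8L_\Phi},\ \frac{C_1\mu\alpha}{4C_2C_3},\ \frac{\eta\mu}{2LC_2},\ \frac{\mu}{8C_2L^2}\Big\},\tag{6}
$$

with $c_{\rm aid}\in(0,1]$ fixed. In our notation their constants are

$$
\begin{gathered}
C_1=\frac{4\kappa\ell}{\mu},\qquad C_2=\frac{(4\kappa^2+\kappa+1)\ell}{\mu},\qquad C_3=(1+\kappa)\ell,\\
L_\Phi=L+\frac{2L^2+\rho M^2}{\mu}+\frac{2\rho LM+L^3}{\mu^2}+\frac{\rho L^2M}{\mu^3}.
\end{gathered}\tag{7}
$$

We need these constants only to check that their choice is covered.

**Theorem 5.4.** Suppose $\Phi^\star=\inf_x\Phi(x)>-\infty$ and $\beta$ satisfies (4). For every initialization and every $K\ge1$, Algorithm 1 satisfies

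$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{4(\Phi(x_0)-\Phi^\star)}{\beta K}+\frac{12\kappa E^2}{K}.\tag{8}
$$

With the initialization of Zhou et al., the following hold.

- (i) The stepsize $\beta_{\rm Z}$ satisfies (4) and is $\Theta(\kappa^{-5})$. It gives the rate $O(\kappa^5/K)$ and $\mathrm{Gc}(\epsilon),\mathrm{MV}(\epsilon)=\widetilde O(\kappa^5\epsilon^{-1})$.
- (ii) The stepsize $\beta=1/(36\kappa^3\ell)$ gives the rate $O(\kappa^4/K)$ and $\mathrm{Gc}(\epsilon),\mathrm{MV}(\epsilon)=\widetilde O(\kappa^4\epsilon^{-1})$.

**Remark 5.5.** Part (i) is Theorem 5.9 of Zhou et al. It remains true without the warm-up, since $v_0=0$ and $\|y_0-y^*(x_0)\|=O(1)$ already give $\kappa E^2=O(\kappa^5)$.

The gain in (ii) comes from comparing $\hat v_k$ directly with $v^*(x_k)$. Zhou et al. compare it with the solution of the linear system at $\hat y_k$. That leads to the weight $LC_1=4\kappa^2\ell$ on the inner error, where we have $2\kappa\ell$.

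### 5.3 Convergence Analysis of ITD

**Proof sketch.** Formula (3) bounds the hypergradient everywhere, so the iterates need not be analyzed. The proof is in Appendix B.

**Theorem 5.6.** For every $x$, we have $\|\nabla\Phi(x)\|\le(1+\kappa)M$. Hence Algorithm 2, with any stepsizes and initialization, satisfies

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le(1+\kappa)^2M^2=O(\kappa^2)\qquad\text{for all }K\ge1.
$$

**Remark 5.7.** This implies the bound $O(\kappa^3/K+\kappa^2)$ that Theorem 5.17 of Zhou et al. states for a particular stepsize $\beta=\Theta(\kappa^{-3})$. The constant is no worse for $\kappa\ge6$, because the non-vanishing term in their proof is at least $2(\kappa-1)^2M^2$. Since every sequence of points satisfies the bound, it does not show that ITD makes progress.

Ji et al. (2022) replace Assumption 4.3 by the weaker condition $\|\nabla_yf(x,y^*(x))\|\le M$. Theorem 5.6 does not cover that setting. Theorem 5.4 does, since its proof uses Assumption 4.3 only through $\|v^*\|\le M/\mu$.

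## 6 Conclusion

Single-loop AID converges because its tracking error contracts faster than the hypergradient can change. One scalar inequality expresses this and reduces the analysis to gradient descent with relative error. It recovers the $O(\kappa^5/K)$ theorem and gives $O(\kappa^4/K)$ for a larger stepsize. We do not claim that the exponent $4$ is optimal. The ITD theorem follows from the boundedness of the hypergradient.

## Appendix A. Proofs for the Single-Loop AID-based Algorithm

### A.1 Proof of Lemma 5.1

Let $w=(y,v)$, $(y^+,v^+)=T_x(w)$ and $(y',v')=w^*(x')$. Put $d=\|x-x'\|$ and $q=1-1/\kappa$. We first show that

$$
\|y^+-y'\|\le q\|y-y'\|+d,\tag{9}
$$

$$
L\|v^+-v'\|\le qL\|v-v'\|+\ell\big(d+\|y^+-y'\|\big),\tag{10}
$$

$$
\|h(x,w)-\nabla\Phi(x')\|\le L\|v-v'\|+\ell\big(d+\|y-y'\|\big).\tag{11}
$$

By (2), $\|I-\frac1L\nabla_y^2g\|\le q$, so the map $u\mapsto u-\frac1L\nabla_yg(x,u)$ is $q$-Lipschitz. It moves $y'$ by at most $d$, because $\nabla_yg(x',y')=0$. This gives (9).

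Since $\|v'\|\le M/\mu$, the maps

$$
R(z)=\nabla_yf(z)-\nabla_y^2g(z)v',\qquad S(z)=\nabla_xf(z)-\nabla^2_{xy}g(z)v'
$$

are $\ell$-Lipschitz. They satisfy $R(x',y')=0$ and $S(x',y')=\nabla\Phi(x')$. Now (10) and (11) follow from the identities

$$
\begin{aligned}
L(v^+-v')&=\big(LI-\nabla_y^2g(x,y^+)\big)(v-v')+R(x,y^+),\\
h(x,w)&=S(x,y)-\nabla^2_{xy}g(x,y)(v-v').
\end{aligned}
$$

**(a)** Take $x'=x$ in (11).

**(b)** Take $x'=x$ in (9) and (10). Then

$$
\|T_x(w)-w^*(x)\|_\diamond\le(2\kappa+1)q\,\ell\|y-y'\|+qL\|v-v'\|.
$$

The claim follows because $(2\kappa+1)q\le2\kappa-1$ and $q\le1-\frac1{2\kappa}$.

**(c)** Take $w=w^*(x)$, so that $y^+=y$ and $v^+=v$. Then (9) gives $\|y-y'\|\le\kappa d$, and hence $d+\|y-y'\|\le2\kappa d$. Next, (10) gives $L\|v-v'\|\le2\kappa^2\ell d$. Substituting these bounds into the definition of $\|\cdot\|_\diamond$ and into (11) gives at most $4\kappa^2\ell d=\Lambda d$ in both cases. ∎

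### A.2 Proof of Lemma 5.2

By Lemma 5.1(a) and (4),

$$
\Lambda\|x_{k+1}-x_k\|=\Lambda\beta\|h_k\|\le\frac{G_k+e_k}{9\kappa}.
$$

Lemma 5.1(b), (c) and the triangle inequality therefore give

$$
\begin{aligned}
e_{k+1}&\le\Big(1-\frac1{2\kappa}\Big)\|w_k-w^*(x_{k+1})\|_\diamond\le\Big(1-\frac1{2\kappa}\Big)e_k+\frac{G_k+e_k}{9\kappa},\\
G_{k+1}&\ge G_k-\frac{G_k+e_k}{9\kappa}.
\end{aligned}
$$

Subtract the second line from twice the first:

$$
2e_{k+1}-G_{k+1}\le2e_k-G_k-\frac{e_k}{\kappa}+\frac{G_k+e_k}{3\kappa}=r(2e_k-G_k).
$$

Since $r>0$, induction gives $2e_k-G_k\le r^k(2e_0-G_0)$. By Lemma 5.1(b), $e_0\le E$. Hence $e_k\le\frac12G_k+r^kE$, and Lemma 5.1(a) yields (5). ∎

### A.3 Proof of Theorem 5.4

By Lemma 5.1(c), $\nabla\Phi$ is $\Lambda$-Lipschitz, and $\Lambda\beta\le1$ by (4). The descent inequality gives

$$
\begin{aligned}
\Phi(x_{k+1})-\Phi(x_k)&\le-\beta\langle\nabla\Phi(x_k),h_k\rangle+\frac\beta2\|h_k\|^2\\
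&=-\frac\beta2G_k^2+\frac\beta2\|h_k-\nabla\Phi(x_k)\|^2\\
&\le-\frac\beta4G_k^2+\beta r^{2k}E^2,
\end{aligned}
$$

where the last step uses (5) and $(a+b)^2\le2a^2+2b^2$. Summing over $k<K$ and using $\sum_kr^{2k}\le1/(1-r)=3\kappa$ proves (8).

It remains to insert the parameters. Note that $\ell=\Theta(\kappa)$.

*Initialization.* By (9) with $d=0$, the warm-up gives $\|y_0-y^*(x_0)\|\le c_y\mu$, and $N_0=\widetilde O(\kappa)$ steps suffice. Since $v_0=0$, we get $E\le2c_yL\ell+\kappa M=O(\kappa)$. The right side of (8) is thus $O\big((\beta^{-1}+\kappa^3)/K\big)$.

*Stepsizes.* By (7), the four entries of the minimum in (6) have orders $\kappa^{-3},\kappa^{-4},\kappa^{-5},\kappa^{-5}$. So $\beta_{\rm Z}=\Theta(\kappa^{-5})$. The last entry shows that (4) holds for every $\kappa\ge1$:

$$
\beta_{\rm Z}\le\frac{\mu}{8C_2L^2}=\frac1{8\kappa^2(4\kappa^2+\kappa+1)\ell}\le\frac1{40\kappa^3\ell}.
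$$

The stepsize in (ii) is $\Theta(\kappa^{-4})$. Both rates follow.

*Complexity.* Once the average in (8) is at most $\epsilon$, some iterate is $\epsilon$-stationary. This takes $O(\kappa^5/\epsilon)$ iterations in (i) and $O(\kappa^4/\epsilon)$ in (ii). Each iteration uses three gradients and two matrix-vector products, and the warm-up adds $\widetilde O(\kappa)$ gradients. ∎

## Appendix B. Proof for the Single-Loop ITD-based Algorithm

### B.1 Proof of Theorem 5.6

By (2) and (3), for every $x$,

$$
\|\nabla\Phi(x)\|\le\|\nabla_xf(x,y^*(x))\|+\|\nabla^2_{xy}g(x,y^*(x))\|\,\|v^*(x)\|\le M+\frac{LM}{\mu}=(1+\kappa)M.
$$

Square this inequality and average over $x_0,\dots,x_{K-1}$. ∎
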